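# Euler and Hamiltonian inclusions for zero-sum differential games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the equivalence of the partially convexified Euler and Hamiltonian inclusions to Lagrangians that are convex in some velocities and concave in the others, assuming that the Lagrangian or the Hamiltonian is finite and locally Lipschitz. We then treat zero-sum games of fixed duration with a free right endpoint. For Lipschitz data, compact convex velocity sets and a convex–concave running cost, every saddle point in continuous strategies has an outcome satisfying both inclusions, with one absolutely continuous adjoint arc for the two players. For possibly nonconvex dynamics of class \(C^1\) in the state, we prove a relaxed minimax principle for arbitrary discontinuous feedback laws, provided that their optimality survives vanishing measurement errors. This proviso cannot be dropped. No differentiability of the strategies or of the value function is assumed.

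**Keywords:** Dualization; Saddle function; Differential game; Feedback; Minimax principle

## 1. Introduction

Two central necessary conditions of nonsmooth optimal control are the Euler inclusion
\[
\dot p(t)\in\operatorname{co}\{q:(q,p(t))\in\partial L(x(t),\dot x(t))\}\tag{1}
\]
and the Hamiltonian inclusion
\[
\dot p(t)\in\operatorname{co}\{q:(-q,\dot x(t))\in\partial H(x(t),p(t))\}.\tag{2}
\]
Here \(L\) is convex in the velocity, \(H\) is its conjugate, and \(\partial\) is the limiting subdifferential. Rockafellar [19] proved that (1) and (2) are equivalent under suitable continuity hypotheses. Ioffe [11] obtained one implication under weaker ones. Bessis, Ledyaev and Vinter [5] improved both results, using a minimax theorem and a mean value inequality.

Much less is known when a second player tries to maximize the cost. Isaacs [12] obtained an adjoint equation for such games by differentiating the value function. Berkovitz [4] justified it for piecewise smooth strategies with a regular switching structure. See [3] for the classical theory, [10] for convex–concave games, and [14] for recent local regularity results.

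There are three obstacles to a nonsmooth version. First, substituting one player's feedback law into the dynamics leaves the other with a problem that need not be Lipschitz, so the usual necessary conditions do not apply. Second, when they do apply, each player obtains his own adjoint arc, and the two need not agree. Third, \(H\) is no longer convex in \(p\), and one-sided subgradients miss admissible velocities, as \(H=-|p|\) shows at \(p=0\).

We deal with these obstacles in three theorems.

* **Theorem 3.1** establishes the equivalence of (1) and (2) for convex–concave Lagrangians when \(L\) or \(H\) is finite and locally Lipschitz. It uses a minimax subdifferential, which is the limiting subdifferential when there is only one player.
* **Theorem 3.2** shows that both inclusions hold, with a single adjoint arc, along some outcome of any saddle point in continuous strategies. The data are Lipschitz and convex–concave in the velocities. Open-loop and path-dependent strategies are included.
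* **Theorem 3.3** allows nonconvex dynamics, \(C^1\) in the state, and arbitrary feedback laws, whose guarantees are evaluated under vanishing measurement errors. Between the guarantees of any two opposing laws lies the payoff of a relaxed extremal. If the guarantees coincide, the extremal can be taken to be a generalized motion of the two laws.

It follows that, in the setting of Theorem 3.3, a value which is not the payoff of an extremal cannot be secured by both players with feedback laws that tolerate measurement errors. We know of no earlier adjoint equation for merely continuous or general discontinuous saddle point strategies, even with smooth data. Endpoint and state constraints are not treated.

The proofs join a play of the minimizer's strategy to a play of the maximizer's strategy by a descent curve of a smoothed payoff. At a saddle point the payoff can hardly decrease along this curve, so the curve contains a nearly stationary point. The strategies enter only as boundary conditions and are never differentiated.

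This construction is related to the two-set mean value inequality of Clarke and Ledyaev [8] and to linking arguments [16]. Fixed point theorems were used to show the limitations of continuous strategies by Barabanova and Subbotin [2]. The location of a critical value between two guarantees recalls the variational solutions of Sikorav, Chaperon and Viterbo (see [6]). For dualization we adapt Rockafellar's use of Moreau envelopes [19]; envelopes of saddle functions are studied in [1].

We write \(\mathbb R^n=\mathbb R^{n_1}\times\mathbb R^{n_2}\) and \(y=(y_1,y_2)\). For a pair \(a=(a_1,a_2)\) of positive numbers, set
\[
[y]_a=a_1|y_1|^2-a_2|y_2|^2,\qquad S_ay=(a_1y_1,-a_2y_2).
\]
Operations and inequalities on such pairs are componentwise, and a scalar subscript \(\lambda\) means \((\lambda,\lambda)\). A *convex–concave* function is convex in \(y_1\) and concave in \(y_2\). Saddle points minimize in \(y_1\) and maximize in \(y_2\), except that these roles are reversed for concave–convex functions. Clarke's generalized gradient and directional derivative are denoted by \(\partial_Cf\) and \(f^\circ\). For locally Lipschitz \(f\), the set \(\partial_Cf(x)\) is the convex hull of the limits of proximal subgradients at points tending to \(x\) [7,9].

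Section 2 introduces the minimax subdifferential. The theorems are stated in Section 3 and proved in Section 4.

## 2. Minimax subgradients and envelopes

Let \(O\subset\mathbb R^k\) be open. The functions \(G,L,H\) below map \(O\times\mathbb R^n\) to \([-\infty,+\infty]\).

**Definition 2.1.** We write \(r\in\partial_yG(x,y)\) if \(G(x,y)\) is finite and \(y\) is a saddle point of \(G(x,\cdot)-\langle r,\cdot\rangle\). We call \(L\) and \(H\) **conjugate** if
\[
p\in\partial_vL(x,v)\iff v\in\partial_pH(x,p),
\]
and \(L(x,v)+H(x,p)=\langle p,v\rangle\) whenever these relations hold.

By [17, Theorem 37.5], this is the case if each \(L(x,\cdot)\) is a closed proper convex–concave function and
\[
H(x,p)=\sup_{v_1}\inf_{v_2}\{\langle p,v\rangle-L(x,v)\}.
\]

**Definition 2.2.** The **envelopes** of \(G\) are the functions
\[
G_a(x,y,r)=\sup_{y_2'}\inf_{y_1'}\Big\{G(x,y')-\langle r,y'-y\rangle+\tfrac12[y'-y]_a\Big\}.
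\]
A pair \((q,r)\) is a **proximal minimax subgradient** of \(G\) at \((x,y)\) if \(r\in\partial_yG(x,y)\) and, for some \(a\), the vector \(q\) is a proximal subgradient of \(G_a(\cdot,y,r)\) at \(x\). The **minimax subdifferential** \(\partial_MG(x,y)\) consists of the limits of such pairs, taken at points \((x_i,y_i)\to(x,y)\) with \(G(x_i,y_i)\to G(x,y)\).

We shall often compare saddle values. If \(\varphi\) and \(\varphi'\) have saddle points \(z\) and \(z'\), then
\[
(\varphi'-\varphi)(z_1',z_2)\le\varphi'(z')-\varphi(z)\le(\varphi'-\varphi)(z_1,z_2').\tag{3}
\]
For concave–convex functions the two mixed points change places.

**Proposition 2.1.** *Let \(H\) be finite, locally Lipschitz, and convex–concave in \(p\). For each \(a\) and \(\theta=(x,p,v)\) there is exactly one pair \((\pi,\nu)=(\pi_a(\theta),\nu_a(\theta))\) such that*
\[
\nu\in\partial_pH(x,\pi),\qquad \nu+S_a\pi=v+S_ap.\tag{4}
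\]
*It depends continuously on \(\theta\), and the following hold.*

(a) *\(H_a(\theta)=H(x,\pi)-\langle v,\pi-p\rangle+\frac12[\pi-p]_a\). The functions \(H_a(\cdot,p,v)\) and \(H_a(\cdot,\pi,\nu)\) differ by a constant.*

(b) *\(H_a\) is locally Lipschitz, convex–concave in \(p\) and concave–convex in \(v\). Moreover \(\nabla_pH_a=\nu\) and \(\nabla_vH_a=p-\pi\).*

(c) *If \(L\) is conjugate to \(H\), then \(L_{1/a}(x,v,p)=\langle p,v\rangle-H_a(x,p,v)\).*

**Proof.** The operator \(S_1\partial_pH(x,\cdot)\) is maximal monotone [18], so Minty's theorem gives a unique solution of (4). Comparison with any \(\nu^0\in\partial_pH(x,p)\) gives
\[
\min(a_1,a_2)\,|\pi-p|\le|v-\nu^0|.
\]
Thus the solution is locally bounded. It is continuous because \(\partial_pH\) has closed graph.

Relation (4) says that \(\pi\) is the saddle point in the definition of \(H_a(\theta)\). Up to a term independent of \((x,\pi')\), the function occurring in that definition is
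\[
H(x,\pi')-\langle v+S_ap,\pi'\rangle+\tfrac12[\pi']_a.
\]
This proves (a).

The Lipschitz property and the gradient formulas follow from (3) and the continuity of \(\pi\). Write \(H_a\) as \(\min_{\pi_1'}\max_{\pi_2'}\). The inner maximum is jointly convex in \((\pi_1',p_1)\) and affine in \(v_1\). Hence \(H_a\) is convex in \(p_1\) and concave in \(v_1\). The opposite order of the operations gives the rest of (b).

Finally, \(\pi\in\partial_vL(x,\nu)\) and \(\pi=p-S_{1/a}(\nu-v)\). So \(\nu\) is a saddle point in the definition of \(L_{1/a}(x,v,p)\), with value
\[
\langle\pi,\nu\rangle-H(x,\pi)-\langle p,\nu-v\rangle+\tfrac12[\pi-p]_a=\langle p,v\rangle-H_a(\theta).\qquad\square
\]

**Remark 2.1.** Suppose that \(n_2=0\) and that \(L(x,\cdot)\) is the convex conjugate of \(H(x,\cdot)\). Then \(\partial_ML\) and \(\partial_MH\) are the ordinary limiting subdifferentials. Indeed, Definition 2.2 requires the usual proximal inequality for \(x'\) near \(x\) and all \(y'\). The minimizing \(y'\) tends to \(y\) as \(x'\to x\), by Proposition 2.1, so the local inequality suffices.

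Let \(Q_a(\theta)\) be the projection of \(\partial_CH_a(\theta)\) onto its \(x\)-component. It is nonempty, compact and convex, with support function
\[
h_a(\theta;e)=H_a^\circ(\theta;(e,0,0)).
\]
The multifunction \(Q_a\) is locally bounded and has closed graph.

**Lemma 2.2.** *Under the hypotheses of Proposition 2.1, if \(v\in\partial_pH(x,p)\), then \(Q_a(x,p,v)\) does not depend on \(a\).*

**Proof.** Any two pairs have a common strict upper bound. It therefore suffices to prove \(h_b\le h_a\) when \(b>a\) and when \(b<a\). For the moment let \(\theta=(x,p,v)\) be arbitrary, and put \((\pi,\nu)=(\pi_b(\theta),\nu_b(\theta))\).

If \(b>a\), consider the concave–convex function
\[
v'\mapsto H_a(x,p,v')-\tfrac12[v'-v]_{1/(b-a)}
\quad\text{at the point}\quad v'=v-S_{b-a}(\pi-p).
\]
If \(b<a\), define \(c\) by \(1/c=1/b-1/a\), and consider the convex–concave function
\[
p'\mapsto H_a(x,p',v)-\langle v,p'-p\rangle+\tfrac12[p'-p]_c
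\quad\text{at the point}\quad p'=p+S_{1/c}(v-\nu).
\]
In each case, (4) for the parameter \(a\) at the indicated point is solved by the same pair \((\pi,\nu)\). By Proposition 2.1(b), the indicated point is critical, and hence a saddle point. By Proposition 2.1(a), the saddle value is \(H_b(\theta)\). The saddle point is continuous in \(\theta\), and equals \(v\), respectively \(p\), when \(v\in\partial_pH(x,p)\).

Now assume \(v\in\partial_pH(x,p)\). Let \((x_i,p_i,v_i)\to\theta\) and \(\tau_i\downarrow0\). Applying (3) to these saddle problems gives
\[
H_b(x_i+\tau_ie,p_i,v_i)-H_b(x_i,p_i,v_i)\le H_a(x_i+\tau_ie,p_i',v_i')-H_a(x_i,p_i',v_i'),
\]
where \((p_i',v_i')\to(p,v)\). Divide by \(\tau_i\) and take upper limits. □

We denote the common set by \(Q(x,p,v)\).

## 3. Main theorems

We begin with dualization.

**Theorem 3.1.** *Let \(L\) and \(H\) be conjugate. Suppose that one of them is finite, locally Lipschitz, and convex–concave in its second argument. Then, whenever \(p\in\partial_vL(x,v)\),*
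\[
\operatorname{co}\{q:(q,p)\in\partial_ML(x,v)\}=\operatorname{co}\{q:(-q,v)\in\partial_MH(x,p)\}.\tag{5}
\]
*The common set \(E(x,v,p)\) is nonempty and compact, and \(E\) is locally bounded with closed graph. If \(H\) satisfies the hypothesis, then \((-q,v)\in\partial_CH(x,p)\) for every \(q\in E(x,v,p)\). If \(L\) does, then \((q,p)\in\partial_CL(x,v)\) for every such \(q\).*

Consider next a game with state \(x=(x_1,x_2)\). A *play* is an absolutely continuous arc on \([0,1]\) such that
\[
x(0)=x_0,\qquad \dot x_1\in F_1(t,x),\qquad \dot x_2\in F_2(t,x)\quad\text{a.e.}
\]
Player 1 chooses \(\dot x_1\) to minimize, and player 2 chooses \(\dot x_2\) to maximize,
\[
J(x)=g(x(1))+\int_0^1\ell(t,x(t),\dot x(t))\,dt.
\]
We assume that, for some constant \(K\):

(H1) each \(F_j(t,x)\) is a nonempty compact convex subset of the ball \(|v_j|\le K\), measurable in \(t\) and \(K\)-Lipschitz in \(x\);

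(H2) for \(|v_1|,|v_2|\le K\), the function \(\ell(t,x,v)\) is measurable in \(t\), \(K\)-Lipschitz in \((x,v)\), convex–concave in \(v\), and bounded by \(K\);

(H3) \(g\) is \(K\)-Lipschitz and bounded by \(K\).

The bounds on \(\ell\) and \(g\) for large \(x\) are only a convenience, since all plays remain in a fixed ball.

Let \(L=\ell\) on \(F_1\times F_2\). Put \(L=+\infty\) if \(v_1\notin F_1\), and \(L=-\infty\) in the remaining case. For each \(t\), this Lagrangian is conjugate to
\[
H(t,x,p)=\max_{v_1\in F_1(t,x)}\ \min_{v_2\in F_2(t,x)}\{\langle p,v\rangle-\ell(t,x,v)\},
\]
which satisfies the hypothesis of Theorem 3.1. Subdifferentials are taken with \(t\) fixed.

A *continuous strategy* of player 1 is a map \(\alpha\) on \([0,1]\times C([0,1];\mathbb R^n)\), measurable in the first argument and continuous in the second, with \(\alpha(t,x)\in F_1(t,x(t))\). Its plays are those with \(\dot x_1=\alpha(t,x)\) a.e. Strategies \(\beta\) of player 2 are defined likewise. The pair \((\alpha,\beta)\) is a *saddle point* if
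\[
J(x)\le J(x')\quad\text{for every play \(x\) of \(\alpha\) and every play \(x'\) of \(\beta\)}.
\]
An *outcome* is a play of both strategies.

**Theorem 3.2.** *Assume (H1)–(H3), and let \((\alpha,\beta)\) be a saddle point in continuous strategies. Then there are an outcome \(x\) and an absolutely continuous arc \(p\) such that \(-p(1)\in\partial_Cg(x(1))\) and, for a.e. \(t\):*

(i) *\(\dot x(t)\) is a saddle point of \(\ell(t,x(t),\cdot)-\langle p(t),\cdot\rangle\) on \(F_1(t,x(t))\times F_2(t,x(t))\);*

(ii) \(\dot p(t)\in\operatorname{co}\{q:(q,p(t))\in\partial_ML(t,x(t),\dot x(t))\}\);

(iii) \(\dot p(t)\in\operatorname{co}\{q:(-q,\dot x(t))\in\partial_MH(t,x(t),p(t))\}\).

*In particular, \((-\dot p,\dot x)\in\partial_CH(t,x,p)\) a.e.*

**Remark 3.1.** A common state \(\xi\) with \(\dot\xi=v_1+v_2\) is covered by letting the data depend on \(\xi=x_1+x_2\). The elements of \(E\) and of \(\partial_Cg\) then have equal components, so \(p_1=p_2\).

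The restriction to \(p_1=p_2\) must be made after taking subgradients. For example, let \(F_1=F_2=[-1,1]\) and let the payoff be zero. The restricted Hamiltonian vanishes identically, although every play is the outcome of a saddle point.

**Remark 3.2.** The outcome is unique if the strategies are open-loop controls or Lipschitz feedback laws. In general the conclusion need not hold for every outcome. Take \(F_1=F_2=[-1,1]\), \(x_0=0\) and payoff \(x_1(1)+x_2(1)\). The strategies \(\alpha=-x_2(1)\) and \(\beta=-x_1(1)\), truncated to \([-1,1]\), form a saddle point. All arcs \(t(c,-c)\) with \(|c|\le1\) are outcomes, but only \(c=-1\) satisfies the conditions. These strategies anticipate the future; we do not settle whether the same can happen for nonanticipative ones.

We now remove all regularity assumptions on the feedback laws, and all convexity assumptions on the data. Consider
\[
\dot x=f(t,x,u,w),\qquad x(0)=x_0,\qquad u\in U,\quad w\in W,\tag{6}
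\]
with payoff \(g(x(1))\), minimized by \(u\) and maximized by \(w\). Assume (H3) and

(H4) \(U\) and \(W\) are compact metric spaces, and \(f\) and \(D_xf\) are continuous and bounded by \(K\).

A *feedback law* of player 1 is any map \(\alpha:[0,1]\times\mathbb R^n\to U\). A *\(\delta\)-motion* of \(\alpha\) is a solution of (6) in which \(w(\cdot)\) is measurable and
\[
u(t)=\alpha(t_k,x(t_k)+e_k)\quad\text{on }[t_k,t_{k+1}),
\]
for some partition of mesh at most \(\delta\) and some errors \(|e_k|\le\delta\). Let \(\Gamma^+_\delta(\alpha)\) be the supremum of the payoffs of these motions. For a feedback law \(\beta\) of player 2, let \(\Gamma^-_\delta(\beta)\) be the corresponding infimum. The *guarantees* are
\[
\Gamma^+(\alpha)=\lim_{\delta\downarrow0}\Gamma^+_\delta(\alpha),\qquad
\Gamma^-(\beta)=\lim_{\delta\downarrow0}\Gamma^-_\delta(\beta).
\]
These are the sampled motions of Krasovskii and Subbotin [13], with measurement errors that are not tied to the step size, as in robust stabilization [15]. Let \(\bar\alpha\) and \(\bar\beta\) be the multifunctions whose graphs are the closures of the graphs of \(\alpha\) and \(\beta\).

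An *extremal* consists of Lipschitz arcs \(x,p\) and a measurable family of probability measures \(m_t\) on \(U\times W\). We require \(x(0)=x_0\), \(-p(1)\in\partial_Cg(x(1))\) and, for a.e. \(t\),
\[
\dot x=\int f\,dm_t,\qquad -\dot p=\int(D_xf)^{T}p\,dm_t,\tag{7}
\]
together with the minimax condition: for all \(u'\in U\) and \(w'\in W\),
\[
\int\langle p,f(t,x,u',w)\rangle\,dm_t(u,w)\le\langle p,\dot x\rangle\le\int\langle p,f(t,x,u,w')\rangle\,dm_t(u,w).\tag{8}
\]

**Theorem 3.3.** *Assume (H3) and (H4). For any feedback laws \(\alpha\) and \(\beta\) there is an extremal such that*
\[
\Gamma^-(\beta)\le g(x(1))\le\Gamma^+(\alpha).\tag{9}
\]
*If \(\Gamma^-(\beta)=\Gamma^+(\alpha)\), it can be chosen so that*
\[
\operatorname{supp}m_t\subset\bar\alpha(t,x(t))\times\bar\beta(t,x(t))\quad\text{a.e.}\tag{10}
\]

Where both laws are continuous at \((t,x(t))\), condition (10) makes \(m_t\) a point mass. Then (7) and (8) are the classical adjoint system and minimax condition.

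**Corollary 3.4.** *Assume (H3) and (H4), and that all the sets \(f(t,x,u,W)\) and \(f(t,x,U,w)\) are convex. Let \(\alpha,\beta\) be continuous feedback laws. Suppose that the payoff of every solution of (6) with \(u=\alpha(t,x)\) is at most that of every solution with \(w=\beta(t,x)\). Then some solution with \(u=\alpha(t,x)\) and \(w=\beta(t,x)\) is an extremal, with \(m_t\) the point mass at these controls.*

Indeed, as \(\delta\downarrow0\), limits of \(\delta\)-motions of \(\alpha\) solve \(\dot x\in f(t,x,\alpha(t,x),W)\). By Filippov's selection lemma they are solutions of (6) with \(u=\alpha(t,x)\). The same holds for \(\beta\). Thus \(\Gamma^+(\alpha)\le\Gamma^-(\beta)\), equality follows from (9), and (10) applies.

**Remark 3.3.** If the game has a value \(V\) under exact measurements, then \(\Gamma^-(\beta)\le V\le\Gamma^+(\alpha)\). By (9), one of the two guarantees differs from \(V\) by at least the distance from \(V\) to the set of extremal payoffs.

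This distance can be positive. Consider
\[
\dot x=4(1-2t)_+\,u+4(2t-1)_+\,w,\qquad x(0)=0,\qquad |u|,|w|\le1,
\]
with payoff \(x(1)^2\). Under exact measurements, \(\alpha=0\) and \(\beta=\operatorname{sgn}x\), with \(\operatorname{sgn}0=1\), form a saddle point with value 1. Along an extremal, \(p\equiv-2x(1)\). If \(p\ne0\), then (8) forces unit displacements in opposite directions during the two halves of the game. This gives \(x(1)=0\), a contradiction. Every extremal therefore has payoff 0, and Theorem 3.3 would be false without the measurement errors.

Discontinuity itself is no obstacle. For \(\dot x=2u+w\), with the same initial state, controls and payoff, the law \(\alpha=-\operatorname{sgn}x\) has \(\Gamma^+(\alpha)=0=\Gamma^-(\beta)\) for every \(\beta\). No open-loop control of player 1 guarantees less than 1.

## 4. Proofs of the main results

Both necessary conditions rest on the following finite-dimensional result.

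**Proposition 4.1.** *Let \(Y=Y_1\times Y_2\) be a product of nonempty closed convex subsets of Euclidean spaces. Let \(\Phi\) be \(C^1\) near \(Y\), with bounded gradient on \(Y\). Let \(A:Y\to Y_1\) and \(B:Y\to Y_2\) be bounded and continuous. Put*
\[
R_1(y)=\operatorname{proj}_{Y_1}(y_1-\nabla_1\Phi(y)),\qquad R_2(y)=\operatorname{proj}_{Y_2}(y_2+\nabla_2\Phi(y)).
\]
*For every \(T>0\) there is a \(C^1\) curve \(y:[0,T]\to Y\) such that*
\[
y_1'=R_1(y)-y_1,\quad y_2'=y_2-R_2(y),\quad y_1(0)=A(y(0)),\quad y_2(T)=B(y(T)).\tag{11}
\]
*The function \(\Phi\) is nonincreasing along it. With \(D=\Phi(y(0))-\Phi(y(T))\):*

(a) *\(|y(s)-y(s')|^2\le TD\) for all \(s,s'\);*

(b) *\(y(s)\in e^{-T}(y_1(0),y_2(T))+(1-e^{-T})Y\) for all \(s\);*

(c) *some point \(y^*\) of the curve satisfies, for all \(c\in Y\),*
\[
\langle\nabla_1\Phi(y^*),y_1^*-c_1\rangle+\langle\nabla_2\Phi(y^*),c_2-y_2^*\rangle-\tfrac12|c-y^*|^2\le D/T.
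\]

**Proof.** Let \(m\) bound \(|A|\), \(|B|\) and \(|\nabla\Phi|\). Then \(|R_j(y)-y_j|\le m\). To a continuous curve \(y\) in \(Y\) assign the curve
\[
\begin{aligned}
\hat y_1(s)&=e^{-s}A(y(0))+\int_0^se^{\sigma-s}R_1(y(\sigma))\,d\sigma,\\
\hat y_2(s)&=e^{s-T}B(y(T))+\int_s^Te^{s-\sigma}R_2(y(\sigma))\,d\sigma.
\end{aligned}
\]
These are convex combinations, so \(\hat y\) lies in \(Y\). The map is continuous. It preserves the set of curves with \(|y_1|,|y_2|\le me^T\), and sends that set to an equi-Lipschitz family. Schauder's theorem provides a fixed point, which satisfies (11) and (b).

Along this curve, the projection inequalities give
\[
d(s):=-\frac{d}{ds}\Phi(y(s))=\langle\nabla_1\Phi,y_1-R_1\rangle+\langle\nabla_2\Phi,R_2-y_2\rangle\ge|y'(s)|^2.
\]
Since \(\int_0^Td(s)\,ds=D\), monotonicity and (a) follow. Choose \(y^*=y(s^*)\) with \(d(s^*)\le D/T\). The expression in (c) is maximized over \(Y\) at \(c=(R_1(y^*),R_2(y^*))\), where it is at most \(d(s^*)\). □

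**Proof of Theorem 3.1.** By symmetry we may assume that \(H\) satisfies the hypothesis. Put \(\theta=(x,p,v)\). We show that both sides of (5) equal \(-Q(\theta)\).

If \((q,v)\) is a proximal minimax subgradient of \(H\) at \((x,p)\), then \(\langle q,e\rangle\le h_a(\theta;e)\) for some \(a\) and all \(e\). Thus \(q\in Q(\theta)\), by Lemma 2.2.

If \((q,p)\) is a proximal minimax subgradient of \(L\) at \((x,v)\), then by Proposition 2.1(c) the vector \(q\) is a proximal subgradient of some \(-H_a(\cdot,p,v)\). Hence \(-q\) belongs to the generalized gradient of \(H_a(\cdot,p,v)\), whose support function is at most \(h_a(\theta;\cdot)\). So \(-q\in Q(\theta)\).

Since \(Q\) has closed graph, these inclusions pass to limits. Both sides of (5) are therefore contained in \(-Q(\theta)\).

For the converse, fix \(e\). Choose \((x_i,p_i,v_i)\to\theta\) and \(\tau_i\downarrow0\) such that \(f_i=H_1(\cdot,p_i,v_i)\) satisfies
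\[
\tau_i^{-1}\big(f_i(x_i+\tau_ie)-f_i(x_i)\big)\to h_1(\theta;e).
\]
Use Lebourg's mean value theorem and the proximal description of the generalized gradient. They give points \(x_i'\to x\) and proximal subgradients \(q_i\) of \(f_i\) at \(x_i'\) with
\[
\liminf_i\,\langle q_i,e\rangle\ge h_1(\theta;e).
\]
Let \((\pi^i,\nu^i)\) solve (4) for \(a=1\) at \((x_i',p_i,v_i)\). Then \((\pi^i,\nu^i)\to(p,v)\). By Proposition 2.1(a), \((q_i,\nu^i)\) is a proximal minimax subgradient of \(H\) at \((x_i',\pi^i)\). The \(q_i\) are bounded, so we obtain \((q,v)\in\partial_MH(x,p)\) with \(\langle q,e\rangle\ge h_1(\theta;e)\).

Repeat this argument with proximal subgradients of \(-f_i\), using Proposition 2.1(c). It yields \((\tilde q,p)\in\partial_ML(x,v)\) with \(\langle-\tilde q,e\rangle\ge h_1(\theta;e)\). The values of \(L\) converge as required, because \(L=\langle\pi^i,\nu^i\rangle-H\) at the points concerned.

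The sets inside the convex hulls in (5) are compact. Comparison of support functions now proves (5), with \(E(x,v,p)=-Q(x,p,v)\).

Finally, write \(H_1(x,p,v)\) as the saddle value of
\[
\omega\mapsto H(x,p+\omega)-\langle v,\omega\rangle+\tfrac12[\omega]_1.
\]
Its saddle point tends to zero as the arguments approach \(\theta\). By (3) and Proposition 2.1(b),
\[
h_1(\theta;e)+\langle v,d\rangle=H_1^\circ(\theta;(e,d,0))\le H^\circ((x,p);(e,d))
\]
for all \(e,d\). Thus \(Q(\theta)\times\{v\}\subset\partial_CH(x,p)\). □

**Proof of Theorem 3.2.** The letter \(C\) denotes constants depending only on \(K\). By (H1) and (H2),
\[
|H(t,x,p)-H(t,x',p)|\le C(1+|p|)|x-x'|.\tag{12}
\]

*Step 1: smoothing.* For small \(\lambda>0\) define
\[
M(t,x,v)=\max_{|\pi_1|\le1/\lambda}\ \min_{|\pi_2|\le1/\lambda}\Big\{\langle\pi,v\rangle-H(t,x,\pi)-\tfrac12[\pi]_\lambda\Big\}.
\]
The saddle point \(\pi(t,x,v)\) is unique and continuous in \((x,v)\). By (3) and (12), \(\nabla_vM=\pi\), the function \(M\) is \(C/\lambda\)-Lipschitz in \(x\), and \(|\nabla_xM|\le C(1+|\pi|)\) wherever this gradient exists. Adding the strong convexity and concavity inequalities at two saddle points gives
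\[
\lambda\,|\pi(t,x,v)-\pi(t,x',v)|^2\le C|x-x'|/\lambda.
\]

Suppose that \(|\pi(t,x,v)|<1/\lambda\). Near \(x\), the function \(M(t,\cdot,v)\) then coincides with \(-H_\lambda(t,\cdot,0,v)\). Proposition 2.1(a) and Lemma 2.2 show that
\[
\nabla_xM(t,x,v)\in E(t,x,v-S_\lambda\pi,\pi)\tag{13}
\]
if the gradient exists. In this case we also have \(v-S_\lambda\pi\in\partial_pH(t,x,\pi)\).

Mollify \(M\) and \(g\) in \(x\) with a kernel of radius \(\lambda^4\), obtaining \(\tilde M\) and \(\tilde g\). These differ from \(M\) and \(g\) by at most \(C\lambda\). The function \(\tilde M\) is \(C^1\) in \((x,v)\) with bounded gradient, and
\[
|\nabla_v\tilde M(t,x,v)-\pi(t,x',v)|\le C\lambda\ \text{ if }|x'-x|\le\lambda^4,\qquad
|\nabla_x\tilde M|\le C(1+|\nabla_v\tilde M|).\tag{14}
\]

We next compare \(M\) with \(\ell\). Put \(r=\lambda^{-1/3}\) and assume \(r+2K\le1/\lambda\). Let \(a\in F_1(t,x)\), and let \(b\) be the point of \(F_2(t,x)\) nearest to \(v_2\). We claim that
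\[
M(t,x,v)\le\ell(t,x,a,b)+\lambda^{-1}|v_1-a|-r|v_2-b|+\tfrac\lambda2(r+2K)^2.\tag{15}
\]
Take a supergradient \(\zeta\) of \(\ell(t,x,a,\cdot)\) at \(b\) with \(|\zeta|\le K\). Let \(e\) be the unit vector along \(v_2-b\), or zero if \(v_2=b\). Put \(\pi_2=\zeta-(r+K)e\). Every \(b'\in F_2(t,x)\) satisfies \(\langle e,v_2-b'\rangle\ge|v_2-b|\), and consequently
\[
\langle\pi_2,v_2-b'\rangle+\ell(t,x,a,b')\le\ell(t,x,a,b)-r|v_2-b|.
\]
Also, for every \(\pi_1\),
\[
H(t,x,\pi)\ge\langle\pi_1,a\rangle+\min_{b'\in F_2(t,x)}\{\langle\pi_2,b'\rangle-\ell(t,x,a,b')\}.
\]
Using this \(\pi_2\) in the definition of \(M\) proves (15). Exchanging the players gives the corresponding lower bound.

*Step 2: a descent curve between the strategies.* Let \(Y\) be the space of \(\mathbb R^n\)-valued step functions on the uniform partition of \([0,1]\) into \(N\) intervals, with the \(L^2\) inner product. Let \(P_N\) denote averaging over these intervals. For \(v\in Y\) put \(x_v(t)=x_0+\int_0^tv\) and
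\[
\Phi(v)=\tilde g(x_v(1))+\int_0^1\tilde M(t,x_v,v)\,dt.
\]
Define \(\eta_v\) and \(p_v\) by
\[
\eta_v=\nabla_v\tilde M(t,x_v,v),\qquad \dot p_v=\nabla_x\tilde M(t,x_v,v),\qquad p_v(1)=-\nabla\tilde g(x_v(1)).
\]
Integration by parts gives \(\nabla\Phi(v)=P_N(\eta_v-p_v)\). For fixed \(\lambda\), this is bounded in \(L^\infty\), independently of \(N\) and \(v\).

Apply Proposition 4.1 with \(T=1\) and
\[
A(v)=P_N\alpha(\cdot,x_v),\qquad B(v)=P_N\beta(\cdot,x_v).
\]
Here the differential equation in (11) is \(y'=-\nabla\Phi(y)\). The boundary conditions show that the whole curve lies in an \(L^\infty\) ball whose radius \(\rho\) is independent of \(N\).

We choose \(N\) so large that every \(v\in Y\) with \(\|v\|_\infty\le\rho\) satisfies
\[
\|A(v)-\alpha(\cdot,x_v)\|_2+\|B(v)-\beta(\cdot,x_v)\|_2+\|(I-P_N)(\eta_v-p_v)\|_2\le\lambda^2.\tag{16}
\]
To see that this is possible, note that the arcs \(x_v\) lie in a fixed compact subset of \(C([0,1];\mathbb R^n)\). Its images under \(\alpha\) and \(\beta\) are compact in \(L^2\), so \(P_N\) converges to the identity uniformly on them. The arcs \(p_v\) are equi-Lipschitz. Lastly, \(t\mapsto\nabla_v\tilde M(t,\cdot,\cdot)\) is a bounded measurable map into the space of continuous functions on a fixed compact set. Its interval averages converge to it in the \(L^2\) norm for such maps. On each interval \(v\) is constant and \(x_v\) varies by at most \(\rho/N\). Hence \(\eta_v\) is uniformly close in \(L^2\) to an element of \(Y\).

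Let \(v^0,v^1\) be the endpoints of the curve, and let \(v^*\) be the point in Proposition 4.1(c). Denote their arcs by \(x^0,x^1,x^*\), and write \(\eta^*,p^*\) for \(\eta_{v^*},p_{v^*}\). With \(D=\Phi(v^0)-\Phi(v^1)\ge0\), we have
\[
\|v^*-v^j\|_2\le\sqrt D\quad(j=0,1),\qquad \|\eta^*-p^*\|_2\le\sqrt{2D}+\lambda^2.\tag{17}
\]

*Step 3: \(D\) tends to zero.* Let \(\lambda\downarrow0\) along a sequence; we pass to subsequences without relabelling. Let \(b^0(t)\) be the projection of \(v_2^0(t)\) onto \(F_2(t,x^0(t))\). Let \(a^1(t)\) be the projection of \(v_1^1(t)\) onto \(F_1(t,x^1(t))\). By (15), its counterpart, and (16),
\[
\begin{aligned}
\Phi(v^0)&\le g(x^0(1))+\int_0^1\ell(t,x^0,\alpha(t,x^0),b^0)\,dt-r\|v_2^0-b^0\|_1+o(1),\\
\Phi(v^1)&\ge g(x^1(1))+\int_0^1\ell(t,x^1,a^1,\beta(t,x^1))\,dt+r\|v_1^1-a^1\|_1-o(1).
\end{aligned}
\]
Since \(D\ge0\), the functions \(g,\ell\) are bounded, and \(r\to\infty\), both \(L^1\) norms tend to zero.

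Thus \(v^0\) differs by \(o(1)\) in \(L^1\) from the uniformly bounded functions \((\alpha(\cdot,x^0),b^0)\). We may assume that \(x^0\) converges uniformly to an arc \(z^0\), and that \(b^0\rightharpoonup\dot z^0_2\) in \(L^2\). Continuity of \(\alpha\) gives
\[
v_1^0\to\alpha(\cdot,z^0)=\dot z^0_1\quad\text{strongly in }L^2.
\]
By (H1), \(z^0\) is a play of \(\alpha\). Concavity of \(\ell\) in \(v_2\) gives \(\limsup\Phi(v^0)\le J(z^0)\).

In the same way, \(x^1\) converges to a play \(z^1\) of \(\beta\), with \(v_2^1\to\beta(\cdot,z^1)\) in \(L^2\) and \(\liminf\Phi(v^1)\ge J(z^1)\). The saddle point property gives \(J(z^0)\le J(z^1)\). Hence \(D\to0\).

By (17), \(z^0=z^1\). Call this arc \(x\). It is an outcome, and \(v^*\to\dot x\) strongly in \(L^2\).

*Step 4: the adjoint arc.* By (14),
\[
|\dot p^*|\le C(1+|p^*|+|\eta^*-p^*|),\qquad |p^*(1)|\le K.
\]
Gronwall's lemma and (17) bound \(p^*\) in \(W^{1,2}\). We may therefore assume that \(p^*\to p\) uniformly, that \(\dot p^*\rightharpoonup\dot p\) in \(L^2\), and that \(v^*\to\dot x\) and \(\eta^*\to p\) a.e. Limits of gradients of the mollifications \(\tilde g\) belong to \(\partial_Cg\), so \(-p(1)\in\partial_Cg(x(1))\).

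Fix \(t\) at which the pointwise convergence holds. By (14), \(\pi(t,x',v^*(t))\to p(t)\) uniformly for \(|x'-x^*(t)|\le\lambda^4\). So the truncation is eventually inactive at all these points. Closedness of the graph of \(\partial_pH\) gives \(\dot x(t)\in\partial_pH(t,x(t),p(t))\), which is (i).

The vector \(\dot p^*(t)\) is an average of the gradients in (13). Since \(E\) is upper semicontinuous with convex values,
\[
\operatorname{dist}\big(\dot p^*(t),E(t,x(t),\dot x(t),p(t))\big)\to0.
\]
Mazur's lemma gives \(\dot p(t)\in E(t,x(t),\dot x(t),p(t))\) a.e. Theorem 3.1 supplies the remaining conclusions. □

**Proof of Theorem 3.3.** We write \(f(t,x,\mu,\nu)\) for the integral of \(f(t,x,\cdot,\cdot)\) against \(\mu\otimes\nu\).

*Step 1: tracking mixed controls.* Let \(t_k=kh\), where \(h=1/N\). Suppose that \(x\) is generated by finitely supported measures \(\mu_k,\nu_k\) on \([t_k,t_{k+1})\). We claim that there are controls \(u_k\in\operatorname{supp}\mu_k\) and \(w_k\in\operatorname{supp}\nu_k\) whose trajectory \(z\) satisfies
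\[
\|z-x\|_\infty\le C\sqrt h.\tag{18}
\]

We use the extremal shift of [13]. Put \(d_k=z(t_k)-x(t_k)\), and choose \((u_k,w_k)\) in the support so that
\[
\Big\langle d_k,\int_{t_k}^{t_{k+1}}\big(f(t,x(t),u_k,w_k)-\dot x(t)\big)\,dt\Big\rangle\le0.
\]
This is possible because the left side has mean zero under \(\mu_k\otimes\nu_k\). By (H4), \(|d_{k+1}|^2\le(1+Ch)|d_k|^2+Ch^2\), which proves (18).

*Step 2: a descent curve between the laws.* Fix \(\delta>0\). Choose \(h\le\delta\) so that the right side of (18) is at most \(\delta/2\). On the ball \(|x-x_0|\le K\), take a finite continuous partition of unity \((\chi_j)\), with \(\chi_j\) supported within \(\delta/2\) of a point \(\xi_j\). Take finite \(\delta\)-nets \(U_\delta\subset U\) and \(W_\delta\subset W\) containing all the values \(\alpha(t_k,\xi_j)\) and \(\beta(t_k,\xi_j)\), respectively.

Let \(Y_1,Y_2\) be the sets of step functions on our partition whose values are probability vectors on \(U_\delta\), respectively \(W_\delta\). In the \(L^2\) norm these sets are compact and convex, with diameter at most \(\sqrt2\). For \(y=(\mu,\nu)\in Y_1\times Y_2\), let \(x_y\) be the corresponding trajectory. Let \(\tilde g\) be a mollification of \(g\) of radius \(\delta\), and put \(\Phi(y)=\tilde g(x_y(1))\). This function extends to a \(C^1\) function of signed weights.

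On \([t_k,t_{k+1})\), let \(A(y)\) be the mixture of the controls \(\alpha(t_k,\xi_j)\) with weights \(\chi_j(x_y(t_k))\). Define \(B(y)\) in the same way from \(\beta\). Both maps are continuous.

Apply Proposition 4.1, with \(T\) to be chosen. At \(y(0)\), every control in the support of \(\mu_k\) is a value of \(\alpha(t_k,\cdot)\) at a point within \(\delta/2\) of \(x_{y(0)}(t_k)\). The tracking trajectory of Step 1 is therefore a \(\delta\)-motion of \(\alpha\). Likewise, \(y(T)\) is tracked by a \(\delta\)-motion of \(\beta\). It follows that
\[
\Gamma_\delta^-(\beta)-2K\delta\le\Phi(y(T))\le\Phi(y^*)\le\Phi(y(0))\le\Gamma_\delta^+(\alpha)+2K\delta.\tag{19}
\]
Hence \(0\le D\le D_\delta\), where \(D_\delta=\Gamma^+_\delta(\alpha)-\Gamma^-_\delta(\beta)+4K\delta\) does not depend on \(T\).

If the two guarantees coincide, choose \(T=\sqrt{D_\delta}\), which tends to zero with \(\delta\). Otherwise choose \(T=1/\delta\). In both cases \(D/T\to0\).

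*Step 3: passage to the limit.* Write \(y^*=(\mu^\delta,\nu^\delta)\) and \(x^\delta=x_{y^*}\). Let \(p^\delta\) solve
\[
-\dot p^\delta=D_xf(t,x^\delta,\mu^\delta,\nu^\delta)^Tp^\delta,\qquad p^\delta(1)=-\nabla\tilde g(x^\delta(1)).
\]
For \(\mu\in Y_1\), the variational equation gives
\[
\langle\nabla_1\Phi(y^*),\mu^\delta-\mu\rangle=\int_0^1\langle p^\delta,f(t,x^\delta,\mu,\nu^\delta)-\dot x^\delta\rangle\,dt.\tag{20}
\]
Use Proposition 4.1(c) with \(c=(\mu^\delta+\tau(\mu-\mu^\delta),\nu^\delta)\), where \(0<\tau\le1\). It bounds (20) above by \(\tau+D/(T\tau)\). Thus (20) is at most \(o(1)\), uniformly in \(\mu\).

Along a sequence \(\delta\downarrow0\), the arcs \(x^\delta,p^\delta\) converge uniformly to Lipschitz arcs \(x,p\), and the measures \(dt\otimes\mu_t^\delta\otimes\nu_t^\delta\) converge weakly to \(dt\otimes m_t\). Continuity of \(f\) and \(D_xf\) gives (7). The terminal condition follows as in the preceding proof, and (19) gives (9).

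Fix \(u'\in U\) and an interval \(I\subset[0,1]\). On the partition intervals contained in \(I\), let \(\mu\) be the point mass at an element of \(U_\delta\) within \(\delta\) of \(u'\). Elsewhere let \(\mu=\mu^\delta\). Passing to the limit in (20) yields
\[
\int_I\Big(\int\langle p,f(t,x,u',w)\rangle\,dm_t(u,w)-\langle p,\dot x\rangle\Big)dt\le0.
\]
Differentiate with respect to \(I\), and let \(u'\) range over a countable dense subset of \(U\). By continuity, the first inequality of (8) follows. The second is proved symmetrically.

*Step 4: the supports.* Suppose that the guarantees coincide, so that \(T\to0\). By Proposition 4.1(b), the product measures at any two points of the descent curve differ in total variation by \(O(T)\), uniformly in \(t\). Gronwall's lemma shows that \(x_{y(0)}\) and \(x_{y(T)}\) also converge uniformly to \(x\).

By the same property (b), \(\mu^\delta_t\) has mass at least \(e^{-T}\) on the support of \(A(y(0))(t)\). On that support the function
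\[
(t,u)\mapsto\operatorname{dist}\big((t,x(t),u),\operatorname{graph}\alpha\big)
\]
is uniformly \(o(1)\). This function is bounded and continuous, so its integral against \(dt\otimes m_t\) is zero. The same holds for \(\beta\), and (10) follows. □

## References

[1] H. Attouch, D. Azé, R. Wets, Convergence of convex-concave saddle functions: applications to convex programming and mechanics, Ann. Inst. H. Poincaré Anal. Non Linéaire 5 (1988) 537–572.

[2] N.N. Barabanova, A.I. Subbotin, On continuous evasion strategies in game problems on the encounter of motions, J. Appl. Math. Mech. 34 (1970).

[3] T. Başar, G.J. Olsder, Dynamic Noncooperative Game Theory, 2nd ed., SIAM, Philadelphia, 1999.

[4] L.D. Berkovitz, Necessary conditions for optimal strategies in a class of differential games and control problems, SIAM J. Control 5 (1967) 1–24.

[5] D.N. Bessis, Yu.S. Ledyaev, R.B. Vinter, Dualization of the Euler and Hamiltonian inclusions, Nonlinear Anal. 43 (2001) 861–882.

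[6] F. Cardin, C. Viterbo, Commuting Hamiltonians and Hamilton–Jacobi multi-time equations, Duke Math. J. 144 (2008) 235–284.

[7] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[8] F.H. Clarke, Yu.S. Ledyaev, Mean value inequalities, Proc. Amer. Math. Soc. 122 (1994) 1075–1083.

[9] F.H. Clarke, Yu.S. Ledyaev, R.J. Stern, P.R. Wolenski, Nonsmooth Analysis and Control Theory, Springer, New York, 1998.

[10] R. Goebel, Convexity in zero-sum differential games, SIAM J. Control Optim. 40 (2002) 1491–1504.

[11] A.D. Ioffe, Euler–Lagrange and Hamiltonian formalisms in dynamic optimization, Trans. Amer. Math. Soc. 349 (1997) 2871–2900.

[12] R. Isaacs, Differential Games, Wiley, New York, 1965.

[13] N.N. Krasovskii, A.I. Subbotin, Game-Theoretical Control Problems, Springer, New York, 1988.

[14] K. Kunisch, J. Schröder, Local regularity analysis for Hamilton–Jacobi–Isaacs equations arising from zero-sum two-player games, arXiv:2612.03915, 2026.

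[15] Yu.S. Ledyaev, E.D. Sontag, A Lyapunov characterization of robust stabilization, Nonlinear Anal. 37 (1999) 813–840.

[16] P.H. Rabinowitz, Minimax Methods in Critical Point Theory with Applications to Differential Equations, Amer. Math. Soc., Providence, 1986.

[17] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

[18] R.T. Rockafellar, Monotone operators associated with saddle-functions and minimax problems, Proc. Sympos. Pure Math. 18, Part 1 (1970) 241–250.

[19] R.T. Rockafellar, Equivalent subgradient versions of Hamiltonian and Euler–Lagrange equations in variational analysis, SIAM J. Control Optim. 34 (1996) 1300–1314.
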